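# Which Classes of Unordered Tree Contraction Patterns Are Learnable in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree contraction patterns (TC-patterns) are known to be matchable and learnable from positive data in polynomial time when their contractible vertices have bounded degree. In this paper, we show that tractability is governed by a smaller parameter, which we call the *width*. Over an infinite alphabet, matching and learning for a hereditary class of TC-patterns are both polynomial if the width is bounded, and both NP-hard otherwise. The width is unbounded exactly when the class contains one of five explicit families. For a class given by an arbitrary set of shapes, both tasks take quasi-polynomial time if and only if the width is polylogarithmic, under a weak nonuniform exponential time hypothesis. We also obtain dichotomies for matching over finite alphabets with at least two labels and for the tree minor problem.

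## 1 Introduction

Tree structured data such as XML documents often have vertices with very many children. Patterns that describe such data should therefore be allowed to have large degree. In this paper, we ask how far this is compatible with efficient matching and learning.

A *TC-pattern*, introduced by Yoshimura and Shoudai [12], is a rooted unordered tree whose vertices are constant or contractible. A constant vertex stands for one vertex with a given label. A contractible vertex, written $*$, stands for any connected set of vertices. Yoshimura and Shoudai showed that matching is NP-complete in general. When the contractible vertices have bounded degree, they gave polynomial time algorithms for matching and, over an infinite alphabet, for learning from positive data.

A degree bound is not the only source of tractability. For example, the patterns $*(g_1,\dots,g_r)$, where the $g_i$ have only constant vertices, can be matched greedily. If the root may also have any number of subtrees $*(*)$, then matching turns out to be NP-complete over an infinite alphabet, although it stays polynomial over every finite one. So we ask: *exactly which restrictions on the shape of TC-patterns make matching and learning tractable?*

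The closest earlier work concerns unordered tree inclusion and tree minors. The latter correspond to patterns with only contractible vertices. Both problems are NP-complete, and both are polynomial for patterns of bounded degree [9, 10]. Akutsu et al. [1] reduced the dependence on the degree $d$ to $2^d$. Gima et al. [7] proved dichotomies for tree minors in terms of three parameters of the two trees: diameter, pathwidth and path eccentricity. In particular, caterpillar patterns are easy and patterns of diameter 4 are hard. We leave the data unrestricted and classify the classes of patterns themselves, in the spirit of Grohe's theorem on homomorphisms [8]. For classes of string patterns, matching and learning were compared by Fernau et al. [5].

First we define the width $w$ of a pattern. We show that *every* pattern with $n$ vertices and distinct constant labels encodes all exact cover instances with $\lfloor c\sqrt{w/\log n}\rfloor$ sets, for a constant $c>0$ (Theorem 1). Next we give a matching algorithm that runs in $N^{3w+O(1)}$ time on a tree with $N$ vertices (Theorem 2), and a learning algorithm with a similar bound (Theorem 3). Finally we derive the classifications (Theorems 4–6 and Corollary 1).

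## 2 Preliminaries

The label alphabet $\Sigma$ is countably infinite, as in the learning theorem of [12], except in Theorem 6. We ignore the polynomial cost of comparing labels. Trees are finite, rooted, unordered and vertex labeled. We write $|T|$ for the number of vertices of $T$, and $T[v]$ for the subtree formed by $v$ and its descendants. The *branches* at $v$ are the subtrees rooted at its children. Two distinct vertices are *incomparable* if neither is an ancestor of the other. The sign $+$ denotes the disjoint union of forests or multisets, and $k\times t$ denotes $k$ copies of $t$.

**Definition 1 ([12]).** A *TC-pattern* $t$ is a rooted unordered tree in which each vertex is either *contractible*, or *constant* with a label from $\Sigma$. A tree $T$ *matches* $t$ if its vertices can be partitioned into connected sets $W(v)$, $v\in V(t)$, such that

1. contracting each $W(v)$ to $v$ turns $T$ into $t$ as a rooted tree, and
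2. if $v$ is constant, then $W(v)$ is a single vertex with the label of $v$.

We call $W$ a *witness structure*, and write $L(t)$ for the set of trees that match $t$.

The *top* of $W(v)$ is its vertex nearest to the root. The subtree rooted there matches $t[v]$, and incomparable vertices of $t$ have incomparable tops.

A forest $F$ *hosts* a multiset $X$ of patterns if the members $x$ of $X$ can be placed at pairwise incomparable vertices $u_x$ so that $F[u_x]$ matches $x$. Definition 1 gives the following rules.

- **(M1)** $T$ matches $a(t_1,\dots,t_r)$ if and only if its root has label $a$ and has exactly $r$ branches, which match $t_1,\dots,t_r$ in some order.
- **(M2)** $T$ matches $*(X)$ if and only if the forest of branches at its root hosts $X$.

By (M2), a tree that hosts a pattern with a contractible root also matches it.

The symbol $\#$ denotes a label that occurs in none of the patterns under discussion. The tree $t^\#$ is obtained from $t$ by labeling every contractible vertex with $\#$.

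**Lemma 1.** *$L(s)\subseteq L(t)$ if and only if $s^\#$ matches $t$.*

*Proof.* Necessity holds because $s^\#\in L(s)$. Conversely, a witness structure of $s^\#$ for $t$ assigns a constant vertex of $s$ to each constant vertex of $t$. Composing it with a witness structure of a tree for $s$ gives a witness structure of that tree for $t$. ∎

**Lemma 2 (Cancellation).** *For any forest $F$, the forest $F+z^\#$ hosts $X+z$ if and only if $F$ hosts $X$.*

*Proof.* Sufficiency is clear. Consider a placement of $X+z$. If $z$ is placed in the copy $z^\#$, then by size it is placed at the root of this copy, and $X$ is placed in $F$.

Otherwise $z$ is placed at a vertex $u$ of $F$, and no other member lies in $F[u]$. Let $W$ be a witness structure of $F[u]$ for $z$. Remove $z$. Move each member $x$ that is placed at a vertex $y$ of $z^\#$ to the top of $W(y)$. The subtree there matches $z[y]$, and $L(z[y])\subseteq L(x)$ by Lemma 1. The positions remain incomparable, so $F$ hosts $X$. ∎

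A pattern is *ground* if all its vertices are constant, *blank* if all are contractible, and *mixed* otherwise. We identify ground patterns with trees.

**Definition 2.** Let $X$ be a multiset of patterns. Its *conflict graph* has the blank and the ground members of $X$ as vertices, counted with multiplicity. It joins a blank member $A$ to a ground member $g$ if $g$ does not host $A$. Let

- $\mu(X)$ be the number of mixed members,
- $\beta(X)$ be the number of isomorphism types of blank members, and
- $\nu(X)$ be the size of a maximum matching in the conflict graph.

The *width* of $X$ is $\mu(X)+\beta(X)+\nu(X)$. The *width* $w(t)$ of a pattern $t$ is the maximum width of the multiset of branches at a contractible vertex. It is 0 if $t$ is ground.

Adding a member to $X$ increases its width by 0, 1 or 2. The width of $X$ is at most $|X|$, so the bounded degree classes of [12] have bounded width. The width does not depend on the labels.

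**Definition 3.** A class of patterns is *structural* if it is closed under changing the label of a constant vertex. A pattern $t$ *reduces* to a pattern $s$ if $s$ is obtained by repeatedly deleting a vertex with at most one child, where the child, if there is one, takes the place of the deleted vertex. A structural class closed under reduction is *hereditary*.

Thus a structural class is an arbitrary set of shapes. The classes of [12] are hereditary. Note that $t$ reduces to $*(X)$ whenever $X$ arises from the branches at a contractible vertex of $t$ by discarding some and reducing the others.

**TC-PATTERN MATCHING FOR $\mathcal C$**
**Instance:** A tree $T$ and a pattern $t$, promised to belong to $\mathcal C$.
**Question:** Is $T\in L(t)$?

We use the model of inference that goes back to [2, 11]. A *learner* reads trees one at a time and outputs a TC-pattern after each. It must be *consistent*: all trees read so far match its output. It must also be *conservative*: it keeps its output whenever the new tree matches it.

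A learner *infers* $\mathcal C$ if, for every $t\in\mathcal C$ and every enumeration of $L(t)$, its outputs converge to a pattern with language $L(t)$. Its outputs need not belong to $\mathcal C$. The time for each output is measured in the total size $M$ of the trees read. Quasi-polynomial time means time $2^{(\log M)^{O(1)}}$.

## 3 A Lower Bound for Every Shape of TC-patterns

We use the NP-complete problem EXACT COVER BY 3-SETS (X3C) [6]. An instance consists of 3-element sets $C_1,\dots,C_m\subseteq\{1,\dots,3q\}$ with $m>q\ge1$. It asks whether $q$ of them partition $\{1,\dots,3q\}$.

A reduction is usually free to design its pattern. Here the pattern is given, so the parts needed for the reduction have to be found inside it.

**Definition 4.** An *$\ell$-frame* consists of patterns $A_1,\dots,A_\ell$, called *blockers*, and $B_1,\dots,B_{6\ell}$, called *tokens*. They come with trees $\hat A_i$ and $\hat B_i$ obtained by labeling their contractible vertices. Each blocker has a designated contractible vertex, its *port*. The *side trees* are the components left when the path from the root to the port is deleted from some $\hat A_i$. We require the following.

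- **(F1)** No side tree hosts a blocker or a token.
- **(F2)** No $\hat B_i$ hosts a blocker, or two tokens at once.
- **(F3)** $\hat B_i$ hosts $B_j$ only if $j\le i$.

The next lemma uses blockers to discard $m-q$ sets, and symmetric pairs of indices to turn inequalities into equalities. Both devices appear in the reduction for stars in [7]; see also [3].

**Lemma 3.** *Given an $\ell$-frame and an X3C instance with $m\le\ell$, let $X=\{A_1,\dots,A_{m-q},B_1,\dots,B_{6q}\}$. One can construct in polynomial time a forest $F$ that hosts $X$ if and only if the instance has an exact cover. It consists of $m$ trees, each no larger than the total size of $X$. It uses only labels of the trees $\hat x$ with $x\in X$.*

*Proof.* For each $C_j$ we build a tree $G_j$. Take copies of $\hat A_1,\dots,\hat A_{m-q}$. For $i>1$, make the root of $\hat A_i$ a child of the port of $\hat A_{i-1}$. To the last port attach the six *token trees* $\hat B_i$ and $\hat B_{6q+1-i}$, $i\in C_j$. The *spine* of $G_j$ is the path from its root to the last port. Let $F=G_1+\dots+G_m$.

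Each $G_j$ hosts any one of $A_1,\dots,A_{m-q}$, because everything attached to a port can be put into the witness set of that port. Given an exact cover, we place the tokens in its $q$ trees, and one blocker in each of the other trees.

Conversely, suppose that $F$ hosts $X$. By (F1), every member lies on a spine or in a token tree. By (F2), every blocker lies on a spine. A spine vertex is comparable with all other spine vertices and all token tree vertices of its tree. Hence each blocker is alone in its tree, and the $6q$ tokens lie in the remaining $q$ trees.

Each of these trees holds at most six tokens, and it holds six only if there is one in each token tree. So the tokens are assigned bijectively to the $6q$ token trees. The indices of these token trees sum to $3q(6q+1)=1+2+\dots+6q$. By (F3), each token must therefore lie in a token tree with its own index. Thus each index in $\{1,\dots,3q\}$ occurs exactly once, and the $q$ sets form an exact cover. ∎

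**Lemma 4.** *Let $Y$ be a multiset of patterns in which no two constant vertices have the same label. Then $Y$ contains an $\ell$-frame, with $\hat x=x^\#$, in each of the following cases.*

1. *$Y$ has $7\ell$ mixed members.*
2. *$Y$ has $7\ell$ pairwise nonisomorphic blank members whose sizes lie in an interval $[s,2s)$.*
3. *$Y$ has $\ell$ copies of a blank pattern $A$, and $6\ell$ ground members that do not host $A$.*

*Proof.* (1) Divide the $7\ell$ members into blockers and tokens, and choose ports, arbitrarily. Each member $x$ has a label of its own. So $x^\#$ hosts no member other than $x$, and a proper subtree of $x^\#$ is too small to host $x$.

(2) List the members by nondecreasing size, as $B_1,\dots,B_{6\ell},A_1,\dots,A_\ell$. In each blocker, walk down from the root, always entering a largest branch. Let the port be the leaf that is reached. A side tree has less than half the size of its blocker, and hence fewer than $s$ vertices. This gives (F1).

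A tree with fewer than $2s$ vertices cannot host two members. If $B_i^\#$ hosts a blank pattern of size at least $|B_i|$, then all witness sets are singletons, and that pattern is isomorphic to $B_i$. This gives (F2) and (F3).

(3) Take the copies of $A$ as blockers, with their roots as ports, and the ground members as tokens. A side tree is smaller than $A$ and has only the label $\#$. A token does not host $A$, and it lacks the labels of every other token. ∎

Let $\lambda(n)=\lfloor\log_2 n\rfloor+1$.

**Theorem 1.** *Let $t$ be a pattern with $n$ vertices whose constant vertices have distinct labels. Suppose that $w(t)\ge56\ell^2\lambda(n)$, or that $t$ is blank and $w(t)\ge7\ell\lambda(n)$. Then every X3C instance with at most $\ell$ sets can be transformed into a tree $T$ with $|T|\le(\ell+1)n$, such that $T$ matches $t$ if and only if the instance has an exact cover. The transformation takes polynomial time, given $t$ and an $\ell$-frame in it that is independent of the instance.*

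*Proof.* Let $v$ be a contractible vertex at which the width is attained. We first find a frame among its branches.

If $\mu\ge7\ell$, then Lemma 4(1) applies. If $\beta\ge7\ell\lambda(n)$, then Lemma 4(2) applies to one of the $\lambda(n)$ intervals $[2^i,2^{i+1})$. This covers blank patterns. In the remaining case, $\nu>42\ell^2\lambda(n)\ge6\ell\beta$. Then $6\ell$ edges of a maximum matching in the conflict graph have isomorphic blank ends, and Lemma 4(3) applies.

Take $X$ and $F$ from Lemma 3. Obtain $T$ from $t^\#$ by replacing the branches at $v$ that belong to $X$ by the trees of $F$. Then $|T|\le(\ell+1)n$. Let $v=y_0,y_1,\dots,y_h$ be the path from $v$ to the root. We show by induction that $T[y_i]$ matches $t[y_i]$ if and only if $F$ hosts $X$.

For $i=0$, use (M2) and cancel the branches outside $X$ by Lemma 2. If $T[y_i]$ matches $t[y_i]$, then clearly $T[y_{i+1}]$ matches $t[y_{i+1}]$.

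Conversely, let $T[y_{i+1}]$ match $t[y_{i+1}]$. By (M1) or (M2), the branches of $T$ at $y_{i+1}$ host those of $t$. Canceling the unchanged branches shows that $T[y_i]$ hosts $t[y_i]$. If $y_i$ is contractible, then $T[y_i]$ matches $t[y_i]$ by (M2). If $y_i$ is constant, the same follows because its label occurs only once in $T$. ∎

## 4 A Pattern Matching Algorithm for TC-patterns of Small Width

A *$k$-partition* of a multiset $X$ of patterns is a partition $X=Q+Y+Z$ such that

- $Q$ has at most $k$ members,
- $Y$ has at most $k$ isomorphism types, with labels taken into account, and
- each member of $Z$ is ground, hosts each non-ground member of $Y$, and is at least as large as each ground member of $Y$.

A multiset of width $k$ has a $k$-partition. Indeed, by König's theorem its conflict graph has a vertex cover of size $\nu$. Let $Q$ consist of this cover and the mixed members. Let $Y$ and $Z$ be the remaining blank and ground members, respectively.

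Our algorithm is shown in Fig. 1. Step 3 of HOST is the dynamic programming of [9], with isomorphic branches identified as in [1]. Step 2 deals with arbitrarily many different ground branches.

---

**Algorithm** MATCHING;
**Input:** A pattern $t$ and a tree $T$.

Reject if $|t|>|T|$. For all $v\in V(t)$ from the leaves upward, and all $u\in V(T)$, decide whether $T[u]$ matches $t[v]$ as follows. If $v$ is constant, test (M1) by bipartite matching. If $v$ is contractible, test (M2) by HOST. Return the answer for the two roots.

**Procedure** HOST$(F,Q,Y,Z)$;

**Step 1:** (Guessing) For each placement of $Q$ in $F$, let $F'$ be the forest of vertices incomparable with all chosen vertices, and do Steps 2 and 3. If no placement succeeds, return *false*.

**Step 2:** (Greedy placement) Take the members $z$ of $Z$ in order of nonincreasing size. Choose any vertex $u$ such that $F'[u]$ is isomorphic to $z$. Delete $u$, its ancestors and its descendants from $F'$. If there is no such $u$, go to the next placement of $Q$.

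**Step 3:** (Counting) From the leaves upward, compute the submultisets of $Y$ hosted by each subtree of $F'$, and then those hosted by $F'$. If $F'$ hosts $Y$, return *true*.

---

**Fig. 1.** Algorithm MATCHING and procedure HOST.

**Lemma 5.** *Let $Q+Y+Z$ be a $k$-partition of $X$, and let $|F|,|X|<N$. Suppose it is known which subtrees of $F$ match which members of $X$. Then HOST decides whether $F$ hosts $X$ in $N^{3k+O(1)}$ time.*

*Proof.* Step 1 tries at most $N^k$ placements. The forest $F'$ always consists of whole subtrees of $F$, so the known matches remain valid in it.

Consider one round of Step 2. Let $X'$ be the multiset still to be placed, including $z$. Let $F''$ be the forest after the deletion. We claim that $F'$ hosts $X'$ if and only if $F''$ hosts $X'-z$. Sufficiency is clear.

For necessity, choose a placement of $X'$ with the largest sum of depths. Suppose that a member $x$ lies at a proper ancestor of $u$. Since $z$ is a largest ground member of $X'$, the member $x$ is not ground. Hence $z$ hosts $x$, and $x$ can be moved down into $F'[u]$, contrary to the choice of the placement. So the placement lies in $F''+F'[u]$, and Lemma 2 proves the claim.

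In Step 3, $Y$ has at most $N^k$ submultisets. A union of two forests hosts exactly the sums of a multiset hosted by the first and a multiset hosted by the second. A tree hosts exactly what the forest of its branches hosts, together with the single patterns that it matches. So Step 3 takes $N^{2k+O(1)}$ time. ∎

**Theorem 2.** *Let $|t|\le|T|=N$. Whether $T$ matches $t$ can be decided in $N^{3w(t)+O(1)}$ time. The widths at all contractible vertices of $t$ can be computed within the same bound.*

*Proof.* By (M1), (M2) and Lemma 5, it suffices to find the $w(t)$-partitions. Isomorphism types of trees and minimum vertex covers of bipartite graphs are computable in polynomial time. So it remains to construct the conflict graphs.

For blank patterns these graphs have no edges, which proves the theorem for blank patterns. For general $t$, we apply this case to each blank branch and each ground branch at the same contractible vertex. The blank branch has width at most $w(t)$. ∎

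The exponent must grow linearly with the width. Given a graph with edges $e_1,\dots,e_m$, use the edges as labels, and take the pattern $*(k\times a(*),e_1,\dots,e_m)$ of width $k$. Take a tree whose root has label $\#$ and has one branch $a(\#(E_u))$ for each vertex $u$ of the graph, where $E_u$ lists the edges at $u$.

This tree matches the pattern if and only if $k$ branches can be given up while every edge keeps a copy. This means that the graph has an independent set of size $k$. Under the Exponential Time Hypothesis, that problem has no $f(k)N^{o(k)}$ time algorithm for any computable $f$ [4].

## 5 An Algorithm for the Minimal Language Problem Relative to a Width Bound

For learning, we need a hypothesis that can be matched quickly and that overgeneralizes no possible target.

**RELATIVE MINIMAL LANGUAGE PROBLEM**
**Instance:** A nonempty finite set $S$ of trees and an integer $k\ge1$.
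**Problem:** Find a pattern $t$ with $S\subseteq L(t)$ and $w(t)\le k+2$ such that no pattern $s$ with $w(s)\le k$ satisfies $S\subseteq L(s)\subsetneq L(t)$.

We call a pattern $t$ *feasible* if $S\subseteq L(t)$. As in [11, 12], we specialize a feasible pattern step by step. The number of refinement operators in [12] is exponential in the degree, so we cannot try them all. The algorithm in Fig. 2 begins each new branch with a longest feasible path. We show that siblings then never need to be regrouped.

---

**Algorithm** REFINE;
**Input:** A set $S$ of trees and an integer $k$.

Let $t$ be a single contractible vertex. Call GROW on it, and output $t$.

**Procedure** GROW$(v)$, where $v$ is a contractible leaf of the current pattern $t$;

**Step 1:** (First child) If adding a contractible leaf $x$ below $v$ keeps $t$ feasible, add it and call GROW$(x)$.

**Step 2:** (Constant) Look for a label $a$ and an integer $r\ge0$ such that making $v$ constant with label $a$ and adding $r$ contractible leaves below $v$ keeps $t$ feasible. If they exist, make this change, call GROW on each new leaf in turn, and return.

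**Step 3:** (Further children) While adding a contractible leaf $x$ below $v$ keeps $t$ feasible, do Steps 3.1 and 3.2.

3.1 Add $x$ and call GROW$(x)$.

3.2 If the branches at $v$ have width greater than $k$, halt the whole algorithm and output $t$.

---

**Fig. 2.** Algorithm REFINE and procedure GROW.

**Lemma 6.** *Let $t$ be the output of REFINE, let $s$ be feasible with $L(s)\subseteq L(t)$, and let $W$ be a witness structure of $s^\#$ for $t$. Let $v$ be a contractible vertex of $t$ such that GROW$(v)$ either returned, or halted the algorithm in its own Step 3.2. Let $\rho$ be the top of $W(v)$.*

1. *For every child $x$ of $v$, the top of $W(x)$ is a child of $\rho$.*
2. *The vertex $\rho$ is contractible in $s$.*
3. *If GROW$(v)$ returned, then $W(v)=\{\rho\}$.*

*Proof.* Let $t'$ be the pattern held at any earlier time. Then $t$ arises from $t'$ by attaching subtrees to contractible vertices and making contractible vertices constant. Merge the witness set of each later vertex into that of its nearest ancestor in $t'$. This gives a witness structure $W'$ of $s^\#$ for $t'$, with the same tops.

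We show that if a statement fails, then $s^\#$ matches a candidate that the algorithm rejected. This is impossible, because such a candidate is feasible by Lemma 1.

(1) Let $x$ be the earliest added child that violates the statement. Let $p\in W(v)\setminus\{\rho\}$ be the parent of the top of $W(x)$. Immediately after $x$ was added, nested executions of Step 1 extended it to a path of contractible vertices, until one more vertex was rejected. Let $t'$ be the pattern at the time of this rejection.

Let $D$ consist of $p$ and its descendants in $W'(v)$. Both $D$ and $W'(v)\setminus D$ are nonempty and connected. All other children of $v$ in $t'$ were added before $x$, so their witness sets are attached to $\rho\notin D$. Hence $s^\#$ matches $t'$ with the edge from $v$ to $x$ subdivided by a contractible vertex, whose witness set is $D$. This pattern is isomorphic to the rejected one.

(2) Let $t'$ be the pattern at Step 2 of GROW$(v)$. This step failed, since $v$ is still contractible. Suppose that $\rho$ is constant with label $a$. Split $W'(v)$ into $\{\rho\}$ and the $r$ components of the rest. By (1), no other witness set is attached below these components. So $s^\#$ matches the candidate of Step 2 for $a$ and $r$.

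(3) Let $t'$ be the pattern when the loop of Step 3 ended. Then $W'(v)=W(v)$. By (1), any component of $W(v)\setminus\{\rho\}$ could serve as the witness set of the rejected leaf. ∎

**Theorem 3.** *REFINE solves the RELATIVE MINIMAL LANGUAGE PROBLEM in $|S|\,N^{3k+O(1)}$ time, where $N\ge2$ bounds the sizes of the trees in $S$.*

*Proof.* A feasible pattern has at most $N$ vertices, and GROW is called at most once for each vertex. In Step 2, the label and the resulting number of children of $v$ must occur together at a vertex of any fixed tree of $S$. So $O(N^2)$ feasibility tests suffice.

Consider a contractible vertex in a pattern that is held or tested. Its branches other than the last one have width at most $k$. This is clear if there is at most one such branch, and it follows from Step 3.2 otherwise. Hence all these patterns have width at most $k+2$, and Theorem 2 gives the running time.

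Now let $t$ be the output, and let $S\subseteq L(s)\subseteq L(t)$. Take $W$ as in Lemma 6. If GROW$(x)$ returned, then so did the calls for all descendants of $x$. By Lemma 6, the witness set of each vertex of $t[x]$ is then one vertex of the same kind, with the same label if it is constant. So the subpattern of $s$ at the top of $W(x)$ is isomorphic to $t[x]$.

If the call for the root returned, it follows that $s$ is isomorphic to $t$. Otherwise the algorithm halted at a vertex $v$, after the calls for all children of $v$ had returned. By Lemma 6(1) and (2), $s$ has a contractible vertex whose branches include copies of all branches at $v$. Hence $w(s)>k$. ∎

We now relate learning to matching. The first part of the next lemma is the usual argument from minimal languages [2].

**Lemma 7.** *Let $\mathcal C$ be any class of patterns.*

1. *Suppose that $w(t)\le k(|t|)$ for all $t\in\mathcal C$, where $k(\cdot)\ge1$ is nondecreasing and polynomial time computable. Then some learner infers $\mathcal C$ in time $M^{O(k(M))}$.*
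2. *Given any learner that infers $\mathcal C$, an instance $(T,t)$ of matching for $\mathcal C$ can be decided by running the learner on three trees, of sizes $|t|$, $|t|$ and $|T|$.*

*Proof.* (1) Test each new tree against the current output by Theorem 2. On the first tree, and whenever the test fails, run REFINE on all trees read, with bound $k(M)$. This learner is consistent and conservative.

The first tree matches only finitely many patterns, and an abandoned output never returns. So the outputs converge to a pattern $t$ whose language contains the target language. When $t$ was computed, the target pattern had at most $M$ vertices, and hence width at most $k(M)$. By Theorem 3, the two languages are equal.

(2) Give the learner $t^\#$ and $t^{\#'}$, for two different fresh labels $\#$ and $\#'$. Let $h$ be its output. Every constant label of $h$ occurs in both trees, so $\#$ does not occur in $h$. Thus $L(t)\subseteq L(h)$ by Lemma 1.

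If the input is continued to an enumeration of $L(t)$, the learner never leaves $h$. Hence $L(h)=L(t)$. Therefore $T$ matches $t$ if and only if the learner keeps $h$ when it reads $T$ as the third tree. ∎

## 6 Dichotomies for Classes of TC-patterns

We write $\circ$ for a constant vertex with an unspecified label. Let $p_i$ be the blank path with $i$ vertices, rooted at an end. Let $\sigma_i$ be the blank star with $i$ vertices, rooted at its center. Consider the following five families, each indexed by $k\ge1$:

$$
\begin{aligned}
&\mathcal F_1:\ *(p_1,\dots,p_k), &&\mathcal F_2:\ *(\sigma_1,\dots,\sigma_k), &&\mathcal F_3:\ *(k\times *(*),\ k\times\circ),\\
&\mathcal F_4:\ *(k\times *(\circ)), &&\mathcal F_5:\ *(k\times\circ(*)).
\end{aligned}
$$

**Theorem 4.** *Let $\mathcal C$ be a hereditary class.*

1. *If $\mathcal C$ contains none of $\mathcal F_1,\dots,\mathcal F_5$ entirely, then it has bounded width, matching for $\mathcal C$ is solvable in polynomial time, and $\mathcal C$ is inferable in polynomial time.*
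2. *Otherwise $\mathcal C$ has unbounded width, matching for $\mathcal C$ is NP-complete, and $\mathcal C$ is not inferable in polynomial time unless $\mathrm P=\mathrm{NP}$.*

*Proof.* (1) Suppose that the width is unbounded. Then one of $\mu,\nu,\beta$ is unbounded. We show that, for every $k$, the class contains the $k$-th member of some family.

- Let $\mu\ge2k$ at some contractible vertex. A mixed branch has an edge between a constant and a contractible vertex, so it reduces to $*(\circ)$ or to $\circ(*)$. This gives the $k$-th member of $\mathcal F_4$ or $\mathcal F_5$.
- Let $\nu\ge k$. The blank end of a conflict edge has at least two vertices, so it reduces to $*(*)$. The ground end reduces to $\circ$. This gives the $k$-th member of $\mathcal F_3$.
- Let $\beta$ be so large that $2k$ blank branches have more than $k^k$ vertices each. Each of them has a downward path with $k$ vertices or a vertex with $k$ children. So it reduces to every $p_i$ or to every $\sigma_i$ with $i\le k$. This gives the $k$-th member of $\mathcal F_1$ or $\mathcal F_2$.

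One family occurs for infinitely many $k$. Each member reduces to the earlier ones, so $\mathcal C$ contains that family, a contradiction. Hence the width is bounded, and Theorem 2 and Lemma 7(1) apply.

(2) The $k$-th member of each family has width at least $k$. Given an X3C instance with $\ell$ sets, take the member with $k=14\ell$, with distinct labels. Its branches contain an explicit $\ell$-frame. For $\mathcal F_1$ and $\mathcal F_2$ use Lemma 4(2) with $s=7\ell$. For $\mathcal F_3$ use Lemma 4(3), and for $\mathcal F_4$ and $\mathcal F_5$ use Lemma 4(1).

Take $X$ and $F$ from Lemma 3. Then $*(X)\in\mathcal C$, and the tree obtained by adding a root above $F$ matches $*(X)$ if and only if there is an exact cover. Matching is in NP, since a witness structure is a certificate. Lemma 7(2) gives the statement on learning. ∎

Since Theorem 1 applies to each shape separately, we can also classify classes that are not closed under reduction. We use the following weak nonuniform version of the Exponential Time Hypothesis.

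**(H)** There is an $\varepsilon>0$ such that, for all sufficiently large $\ell$, every Boolean circuit that decides X3C on instances with at most $\ell$ sets has size at least $2^{\ell^\varepsilon}$.

**Theorem 5.** *Assume (H). For every structural class $\mathcal C$, the following are equivalent.*

1. *There is a constant $c$ such that $w(t)\le c\,\lambda(|t|)^c$ for all $t\in\mathcal C$.*
2. *$\mathcal C$ is inferable in quasi-polynomial time.*
3. *Matching for $\mathcal C$ is solvable in quasi-polynomial time.*

*Proof.* Lemma 7 gives (1)⇒(2)⇒(3). Suppose that (3) holds and (1) fails. For each $c$, choose $t\in\mathcal C$ with $w(t)>c\lambda^c$, where $\lambda=\lambda(|t|)$. Relabel its constant vertices with distinct labels of $O(\lambda)$ bits.

Let $\ell=\lfloor\sqrt{w(t)/(56\lambda)}\rfloor$. Then $\ell\to\infty$ as $c\to\infty$, and $\ell\ge\lambda^{(c-1)/2}$ for large $c$. Hardwire $t$ and its frame into the transformation of Theorem 1, and compose it with the matching algorithm. This gives a circuit for X3C with at most $\ell$ sets. Its size is $2^{O(\lambda^b)}$, where $b$ does not depend on $c$. As $c\to\infty$, this is $2^{\ell^{o(1)}}$, contrary to (H). ∎

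Over a finite alphabet the boundary moves, because there are only finitely many small branches. Let $p_i^\circ$ and $\sigma_i^\circ$ be the ground path and the ground star with $i$ vertices. We need the following ten families.

| $k$-th member | Choices |
|---|---|
| $*(z_1,\dots,z_k)$ | the sequence $z_i$ is one of $p_i$, $\ \sigma_i$, $\ *((i-1)\times\circ)$, $\ \circ((i-1)\times *)$ |
| $*(k\times A,\ p_1^\circ,\dots,p_k^\circ)$ | $A$ is one of $*(\circ)$, $\ \circ(*)$, $\ \sigma_3$ |
| $*(k\times A,\ \sigma_1^\circ,\dots,\sigma_k^\circ)$ | $A$ is one of $*(\circ)$, $\ \circ(*)$, $\ p_3$ |

**Theorem 6.** *Let $\Sigma$ be finite with $|\Sigma|\ge2$, and let $\mathcal C$ be a hereditary class over $\Sigma$. Matching for $\mathcal C$ is NP-complete if $\mathcal C$ contains one of these ten families entirely. Otherwise it is solvable in polynomial time.*

*Proof.* For hardness, as in Theorem 4, it suffices to exhibit an $\ell$-frame over $\Sigma$ among the branches of the member with $k=14\ell$.

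In the first row, use the $z_i$ with $7\ell\le i<14\ell$, with arbitrary labels. The smallest $6\ell$ are the tokens. The port of a blocker is a contractible leaf if there is one, and the root otherwise. Every side tree is a single vertex, so (F1)–(F3) follow from the sizes.

In the other rows, the blockers are $\ell$ copies of $A$, with arbitrary ports. The tokens are the ground paths or stars with $7\ell\le i<13\ell$. Give the constant vertex of $A$, if there is one, a label $a$. Give all other vertices a label $b\ne a$. No token hosts $A$, because it lacks the label $a$, because a path does not host $\sigma_3$, or because a star does not host $p_3$. The other conditions follow from the sizes.

Now suppose that $\mathcal C$ contains none of the families. Then for some $k\ge3$ it omits the $k$-th member of each. Let $R=(2k)^{2k}$. A pattern with more than $R$ vertices has a downward path with $2k$ vertices or a vertex with $2k$ children. So it reduces to $p_k^\circ$, to $\sigma_k^\circ$, or to one of the four patterns $z_k$ of the first row.

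Let $X$ be the branches at a contractible vertex of a pattern in $\mathcal C$. Call a member *tall* if it reduces to $p_k^\circ$, and *wide* if it reduces to $\sigma_k^\circ$. We form $Q\subseteq X$ as follows.

- Put into $Q$ all members that reduce to one of the four patterns $z_k$. There are fewer than $4k$.
- If fewer than $k$ members are tall, put them into $Q$. Otherwise, put into $Q$ all members that reduce to $*(\circ)$, $\circ(*)$ or $\sigma_3$. There are fewer than $2k$ for each of these three patterns. Otherwise $k$ of them, together with $k$ other members that are tall, would give an omitted pattern.
- Do the same for wide members, with $p_3$ in place of $\sigma_3$.

Then $|Q|<16k$. Let $Y$ be the remaining members with at most $R$ vertices, and let $Z$ be the rest. As $\Sigma$ is finite, $Y$ has a bounded number of isomorphism types.

Each $z\in Z$ is tall or wide. Suppose it is tall. Since $z\notin Q$, the second alternative for tall members was used. So no mixed member remains, and every remaining blank member is a path with fewer than $k$ vertices. Thus $z$ is ground and hosts each non-ground member of $Y$. If $z$ is wide, the same argument applies with stars. In either case $z$ is larger than every member of $Y$.

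Hence $Q+Y+Z$ is a $k'$-partition, where $k'$ depends only on $k$ and $|\Sigma|$. It is computable in polynomial time, since reduction to a fixed pattern can be tested by trying all sets of vertices to be kept. By Lemma 5, MATCHING runs in polynomial time. ∎

Finally we consider unrooted unlabeled trees. A *spider* is a tree with at most one vertex of degree greater than 2.

**Corollary 1.** *Let $\mathcal H$ be a class of unrooted trees closed under deleting leaves and suppressing vertices of degree 2, for example a minor-closed class of trees. Deciding whether a given $H\in\mathcal H$ is a minor of a given arbitrary tree is NP-complete if $\mathcal H$ contains all spiders or all trees of diameter at most 4. Otherwise it is solvable in polynomial time.*

*Proof.* A tree $H$ is a minor of a tree $T$ if and only if $T$ contracts to $H$. If we fix a root of $H$ and regard $H$ as a blank pattern, this holds if and only if some rooting of $T$ matches $H$.

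The rootings of the members of $\mathcal H$ form a hereditary class of blank patterns. It contains $\mathcal F_1$ exactly when $\mathcal H$ contains all spiders. It contains $\mathcal F_2$ exactly when $\mathcal H$ contains all trees of diameter at most 4. So Theorem 4 gives the polynomial case.

For hardness, take the instance $(T,t)$ constructed for $\mathcal F_1$ or $\mathcal F_2$, and attach $|T|+1$ new leaves to both roots. The pattern remains a spider or a tree of diameter at most 4, respectively. In the enlarged tree, a connected set that avoids the root has at most $|T|$ neighbors. So every contraction onto the enlarged pattern takes root to root. By (M2) and Lemma 2, such a contraction exists if and only if $T$ matches $t$. ∎

The hardness for diameter 4 is due to Gima et al. [7]. Corollary 1 shows that spiders are the only other obstruction. Its polynomial case includes patterns of bounded degree [9, 10] and caterpillars [7].

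## 7 Conclusions

We have determined which hereditary classes of TC-patterns can be matched and learned in polynomial time over an infinite alphabet, assuming $\mathrm P\ne\mathrm{NP}$. They are the classes of bounded width. Under (H), the width also decides quasi-polynomial tractability for every structural class.

For classes that are not hereditary, the growth of the width alone cannot decide polynomial time. Patterns of degree $\log n$ may have width $\log n$, yet Step 3 of HOST, applied to all branches, matches them in polynomial time. On the other hand, padding the instances at the end of Section 4 with constant leaves gives a class of width at most $\log\log n$ that has no polynomial time matching algorithm under the Exponential Time Hypothesis. The exact polynomial time boundary for such classes remains open. We also leave open the one-letter case of Theorem 6, and the classification for learners whose outputs must all belong to the target class.
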